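# A Small Sketch as Working Memory: Optimal Error per Full Gradient in Periodic Sketched ISTA with Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurate DU-PSISTA (Deep Unfolded-Periodic Sketched Iterative Shrinkage-Thresholding Algorithm) can be made with $K$ full gradient updates and a small sketch. We assume Gaussian measurements and noise, an i.i.d. symmetric signal of length $n\to\infty$, proportionally many measurements, and a sketch of $\alpha n$ rows with $\alpha$ sufficiently small. We construct step sizes and thresholds with which the algorithm approximates any $K$-gradient method built from entrywise odd, bounded, Lipschitz functions of all past gradients, using only $K$ full gradient updates. Its error thereby comes arbitrarily close to that of $K$ iterations of Bayes-optimal approximate message passing, and we prove a matching lower bound. If the sketched matrix is preprocessed to have three prescribed singular values, the parameters do not depend on the matrices and the period is $O(1/\alpha)$. Without preprocessing, the period is $O(n)$ and the step sizes depend on the singular values of the sketched matrix. Approximating all such methods requires period $\Omega(1/(\alpha\log(1/\alpha)))$. The construction uses exact arithmetic and very large parameters.

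## I. Introduction

Recovering a high-dimensional sparse signal is expensive mainly because of repeated multiplication by the observation matrix. It is therefore natural to ask how much accuracy an algorithm extracts from each multiplication.

ISTA [2] alternates a gradient step with soft thresholding, and deep unfolding trains the parameters of its iterations [3]. Learned weight matrices can give linear convergence [4], and learning only the step sizes already gives acceleration [5]. Other networks change the iteration itself, by adding a memory term or a different shrinkage function [6], [7].

Tokumura, Nakai-Kasai, and Wadayama [1] proposed DU-PSISTA. It keeps one vector and learns two scalars per iteration. It uses the full matrix once per period and a fixed sketch in between. They bounded its error under sufficient conditions and observed accuracy comparable to that of unfolded ISTA at lower cost. There, as in the iterative Hessian sketch [8], the sketch serves as an approximation of the matrix.

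The benchmark for Gaussian matrices is Bayes AMP (approximate message passing) [9], [10]. It minimizes the error among Lipschitz first-order methods at every fixed number of iterations [11], [12]. Its limiting error can be strictly below that of convex estimators such as LASSO [13]. However, AMP uses a memory term and a denoiser matched to the signal, and DU-PSISTA has neither.

We show that the sketched updates can supply both. A sketch too small to carry useful information about the signal can still serve as working memory. For the Gaussian model and small sketches specified in Section IV, the contributions are as follows.

- DU-PSISTA simulates every entrywise odd, bounded, Lipschitz first-order method with no additional full gradient (Theorem 1).
- Its optimal error after $K$ full gradient updates tends to the $K$-step error of Bayes AMP as the sketch ratio tends to zero (Corollary 1). The lower bound extends that of [11], [12], for this model, to arbitrary computation with free access to the sketch (Theorem 2).
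- For a preprocessed sketch, the period needed for the simulation is of order $1/\alpha$, up to one logarithmic factor (Theorem 3 and Corollary 2).

Several tools are borrowed. Choosing step sizes from the roots of a polynomial is classical [14]. Storing a state in the digits of one real number is used in [15], [16]. The proof of Theorem 2 combines Gaussian conditioning [10], orthogonalization [12], and a change of measure in the spirit of [17].

Section II reviews the algorithms, Section III describes the construction, Section IV states the results, and Section V concludes. The main proofs are in the Appendix.

## II. Preliminaries

We observe $y=Ax^\star+w$ with $A\in\mathbb R^{m\times n}$. Write $\|v\|_n=\|v\|_2/\sqrt n$ and $\operatorname{clip}(t)=\max(-1,\min(1,t))$. Scalar functions act entrywise. Soft thresholding is $\mathcal S_\lambda(x)=x-\lambda\operatorname{clip}(x/\lambda)$, and $\mathcal S_0$ is the identity. "W.h.p." means with probability tending to one as $n\to\infty$.

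### A. DU-PSISTA

Fix a sketching matrix $S\in\mathbb R^{l\times m}$ and a period $P$. From $x^{(1)}=0$, the algorithm of [1] iterates
$$
x^{(t+1)}=\mathcal S_{\lambda_t}\!\left(x^{(t)}-\eta_tA_t^{\mathrm T}(A_tx^{(t)}-y_t)\right).
$$
If $(t-1)\bmod P=0$, then $(A_t,y_t)=(A,y)$, an OGU (original gradient update). Otherwise $(A_t,y_t)=(SA,Sy)$, an SGU (sketched gradient update). Thus $KP$ iterations contain $K$ OGUs.

### B. First-Order Methods and AMP

**Definition 1.** A *$K$-gradient method* is a recursion
$$
v^0=0,\qquad g^k=A^{\mathrm T}(y-Av^k),\qquad v^{k+1}=f_{k+1}(g^0,\dots,g^k),\qquad 0\le k<K,
$$
where each $f_k:\mathbb R^k\to\mathbb R$ is bounded, Lipschitz, independent of $n$, and odd: $f_k(-t)=-f_k(t)$.

Let the entries of $A$ be i.i.d. $\mathcal N(0,1/n)$, with $m/n\to\delta$. Let the noise variance be $\sigma^2$, and let the signal entries be i.i.d. copies of $X$. With $Z\sim\mathcal N(0,1)$ independent of $X$, put $\operatorname{mmse}(\gamma)=\mathbb E\operatorname{Var}(X\mid\sqrt\gamma X+Z)$ and
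$$
E_0=\mathbb EX^2,\qquad E_{k+1}=\operatorname{mmse}\!\left(\frac{\delta}{\sigma^2+E_k}\right).
$$

AMP with smooth, compactly supported denoisers $h_k$ starts from $v^0=0$, $q^{-1}=0$ and iterates
$$
q^k=g^k+\beta_kq^{k-1},\qquad v^{k+1}=h_k(v^k+q^k/\delta). \tag{1}
$$
Here $\delta\beta_{k+1}$ is the average of the entries of $h_k'(v^k+q^k/\delta)$. State evolution [10, Theorem 1] gives $\|v^k-x^\star\|_n^2\to e_k$, where
$$
e_0=E_0,\qquad e_{k+1}=\mathbb E\Big[h_k\Big(X+\sqrt{(\sigma^2+e_k)/\delta}\,Z\Big)-X\Big]^2 .
$$
It also shows that each $\beta_k$ converges to a constant. Posterior-mean denoisers in this recursion give the Bayes AMP errors $E_k$.

## III. Proposed Method

### A. Sketched Updates as Register Operations

Let $H=(SA)^{\mathrm T}SA$ have rank $l$ and $d$ distinct positive eigenvalues. Let $b_1,\dots,b_l$ be corresponding orthonormal eigenvectors, where the eigenvalues of $b_1$ and $b_2$ are simple. Let $\Pi_1,\Pi_2,\Pi_3$ project onto the spans of $b_1$, of $b_2$, and of $b_3,\dots,b_l$. Put
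$$
\Pi=\Pi_1+\Pi_2+\Pi_3,\qquad \Pi_0=I-\Pi,\qquad Q=\Pi_0+\Pi_3,\qquad x^\circ=(SA)^+Sy .
$$
Every state $x$ decomposes as
$$
x=z+r_1+r_2+r_3,\qquad z=\Pi_0x+x^\circ,\qquad r_j=\Pi_j(x-x^\circ).
$$
We call $r_1,r_2$ the *address registers* and $r_3$ the *data register*.

**Lemma 1.** For any real $c_1,c_2,c_3$, there are $d+1$ SGUs with positive step sizes and zero thresholds that multiply each $r_j$ by $c_j$ and leave $z$ unchanged. The step sizes depend only on the $c_j$ and the eigenvalues of $H$.

*Proof.* Such an SGU multiplies $x-x^\circ$ by $I-\eta H$. Let $q$ be the polynomial of degree at most $d$ with $q(0)=1$ that takes the required value $c_j$ at each positive eigenvalue $\mu$. Put $p(t)=q(t)-Mt\prod_\mu(1-t/\mu)$, which has the same values at these points. For large $M$, it changes sign near each $\mu$ and between $0$ and $\mu_{\min}/2$. Hence $p(t)=\prod_{i=1}^{d+1}(1-\eta_it)$ with all $\eta_i>0$. ∎

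A *move* is such a scaling followed by one soft thresholding. It takes $d+1$ SGUs.

### B. Entrywise Maps and Memory

The angle of the point $(r_{1,i},r_{2,i})$ assigns each coordinate $i$ to one of $O(n/l)$ groups, each small enough to fit in the data register. For one group at a time, we write $\psi(z_i)$ into that register and then add the result to $z_i$. This approximates $z\mapsto z+\psi(z)$, even when that map is expansive or not monotone.

Such maps provide memory. The leading digits of $z_i$ hold the current estimate, and lower digits hold the quantized past gradients. An OGU with a very small step size writes the new gradient into still lower digits. One period is therefore:

1. Perform one OGU with a small step size and zero threshold.
2. Normalize the address registers.
3. Group by group, decode the history, evaluate $f_{k+1}$, and encode the result.
4. Clear the data register and shrink the address registers.

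### C. Choice of Sketching Matrix

Let $S_0$ be any $l\times m$ matrix of rank $l$ that is independent of the data. Examples are a Gaussian sketch and a Count Sketch with its empty rows removed. The *plain* sketch is $S=S_0$, for which $d=l$ almost surely. The *equalized* sketch is
$$
S=\operatorname{diag}(1,2,3,\dots,3)^{1/2}\,(S_0AA^{\mathrm T}S_0^{\mathrm T})^{-1/2}S_0 ,
$$
for which the positive eigenvalues of $H$ are $1,2,3$ and $d=3$. Equalization adds $O(l^2n)$ operations to the pre-computation.

### D. Computational Complexity

To leading order, an OGU costs $4mn$ operations and an SGU costs $4ln$ [1]. With the equalized sketch we obtain $Pl=O(n)$. A period then costs $O(mn)$, with a constant independent of the sketch ratio. This constant depends on the simulated method and the accuracy, and we make no claim of a speedup over AMP.

## IV. Convergence Analysis

**Assumption 1.** The entries of $A$ are i.i.d. $\mathcal N(0,1/n)$, and $m/n\to\delta\in(0,1)$. The noise is $\mathcal N(0,\sigma^2I)$ with $\sigma>0$. The entries of $x^\star$ are i.i.d. copies of a symmetric $X$ with $0<\mathbb EX^2<\infty$. These three objects are independent.

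**Assumption 2.** The sketch is plain or equalized, and $l/n\to\alpha>0$.

Up to scaling, Assumption 1 includes the Bernoulli–Gaussian model of [1]. The main result is the following.

**Theorem 1.** Under Assumptions 1 and 2, fix a $K$-gradient method and $\varepsilon>0$. There are $C,\alpha_0>0$ such that, for every $\alpha<\alpha_0$ and all large $n$, some period $P\le Cd/\alpha$, positive step sizes, and nonnegative thresholds give
$$
\Pr\big(\|x^{(KP+1)}-v^K\|_n\le\varepsilon\big)\ge1-\varepsilon .
$$
For the equalized sketch, all parameters are deterministic, although they may depend on $n$. For the plain sketch, the step sizes also depend on the singular values of $SA$.

The next two theorems limit any further improvement.

**Theorem 2.** Under Assumptions 1 and 2, fix $K$ and $\varepsilon>0$. There is $\alpha_0>0$ such that the following holds for $\alpha<\alpha_0$ and large $n$. Let $\hat x$ be any estimator computed from $(S,SA,Sy)$ and $K$ adaptive evaluations of $v\mapsto A^{\mathrm T}(y-Av)$, the first at $v=0$. Then
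$$
\Pr\big(\|\hat x-x^\star\|_n^2\ge E_K-\varepsilon\big)\ge1-\varepsilon .
$$

**Theorem 3.** Under Assumptions 1 and 2, there is $c>0$ with the following property. Suppose that $\alpha<c$ and $P\le c/(\alpha\log(1/\alpha))$. For arbitrary step sizes, and nonnegative thresholds depending only on $(S,SA,Sy)$, w.h.p.
$$
\|x^{(P+1)}-\sin(A^{\mathrm T}y)\|_n\ge c .
$$

**Corollary 1.** Under Assumptions 1 and 2, fix $K$ and $\varepsilon>0$, and take $\alpha$ small and then $n$ large. With $K$ OGUs and parameters as in Theorem 1, DU-PSISTA attains squared error per entry at most $E_K+\varepsilon$. For every period, and all parameters computed from the sketch and earlier iterates, this error is at least $E_K-\varepsilon$. Each statement holds with probability at least $1-\varepsilon$.

*Proof.* The posterior mean is odd because $X$ is symmetric. Approximate it in $L^2$ by odd, smooth, compactly supported functions. By continuity of $\operatorname{mmse}$, we can make $e_K\le E_K+\varepsilon/2$. Replacing each $\beta_k$ in (1) by its limit changes the iterates by $o(1)$ in $\|\cdot\|_n$ and yields a $K$-gradient method. Apply Theorems 1 and 2. ∎

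**Corollary 2.** Under Assumptions 1 and 2, consider the equalized sketch and the method $v^1=\sin(g^0)$. For small fixed $\varepsilon$ and small $\alpha$, the least period achieving the conclusion of Theorem 1 lies between $c/(\alpha\log(1/\alpha))$ and $3C/\alpha$.

*Proof.* Combine Theorems 1 and 3. ∎

Theorem 3 concerns the ability to simulate every method. It does not assert that such a period is needed merely to reach $E_K$.

## V. Conclusions

For Gaussian measurements, symmetric i.i.d. signals, and small sketches, the best error of DU-PSISTA per full gradient is that of Bayes AMP. Its single state vector and fixed nonlinearity cost no additional full gradients. With an equalized sketch, the simulation has a period that is optimal up to a logarithmic factor.

These results describe what the parameters can express. It remains open whether training can find comparable parameters of moderate size, and whether a plain sketch permits a period independent of $n$.

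## Appendix

Auxiliary symbols are local to each proof. We take $\alpha<\min(1/8,\delta/2)$.

### A. Geometry of the Sketch

We use the following bound [18]. With probability at least $1-2e^{-t^2/2}$, an $a\times b$ standard Gaussian matrix $\Gamma$ satisfies $\big|\|\Gamma v\|_2-\sqrt a\big|\le\sqrt b+t$ for all unit $v$.

Condition on $S_0$. Rotate the rows of $(A,y,w)$ so that the sketch involves only the first $l$ rows $(A_1,y_1,w_1)$, and denote the rest by $(A_2,y_2,w_2)$. This preserves the model and the OGU. Then $(SA,Sy)=(NA_1,Ny_1)$, where $N$ is invertible and is a function of $A_1A_1^{\mathrm T}$.

The polar factor of $A_1$ is uniform and independent of $A_1A_1^{\mathrm T}$. We may therefore take $(b_1,\dots,b_l)$ to be a uniform orthonormal frame independent of $(A_2,x^\star,w)$. W.h.p., $\|A\|\le2$ and the singular values of $A_1$ lie in $[1/2,2]$.

If $u$ is a function of $(A_2,y_2)$ with $\|u\|_n$ bounded w.h.p., independence gives, w.h.p.,
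$$
\|x^\circ\|_n+\|\Pi u\|_n+\|A_1^{\mathrm T}(y_1-A_1u)\|_n\le C\sqrt\alpha,\qquad \|(\Pi_1+\Pi_2)u\|_n=o(1). \tag{2}
$$

For $j=1,2$, put $a^j=r_j/\|r_j\|_n=\pm\sqrt n\,b_j$. The empirical law of $(a^1_i,a^2_i)$ converges to $\mathcal N(0,I_2)$, together with its second moments.

Let $G\ge2$ be a power of two and $\vartheta_k=k\pi/G$. The *group* $I_k$ consists of those $i$ for which the angle of $(a_i^1,a_i^2)$ modulo $\pi$ lies in $[\vartheta_{k-1},\vartheta_k)$. The signs of $a^1,a^2$ affect only the order of the groups. Write $D_J$ for the projection onto the coordinates in $J$, and $D_k=D_{I_k}$.

**Lemma 2.** W.h.p., for every union $J$ of $\theta G$ consecutive groups and every $v$ supported on $J$,
$$
\|(\Pi_1+\Pi_2)v\|_2\le C\sqrt\theta\,\|v\|_2,\qquad \big|\|\Pi_3v\|_2-\sqrt\alpha\,\|v\|_2\big|\le C\sqrt\theta\,\|v\|_2, \tag{3}
$$
with an absolute constant $C$. If $v^*$ is independent of the frame and $\|v^*\|_\infty\le B$, then w.h.p., for all such $J$,
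$$
\|\Pi D_Jv^*\|_n\le2B\sqrt\alpha . \tag{4}
$$

*Proof.* The number of sets $J$ is bounded. We have $|J|/n\to\theta$ and $\|(\Pi_1+\Pi_2)D_J\|_F^2\to2\theta$, which gives the first bound in (3).

Given $b_1,b_2$, the range of $\Pi_3$ is uniform within the range of $Q$. By rotation invariance, the ratios $\|\Pi_3v\|_2/\|Qv\|_2$ are distributed as $\|\Gamma'c\|_2/\|\Gamma c\|_2$. Here $\Gamma$ is Gaussian with $n-2$ rows and at most $|J|$ columns, and $\Gamma'$ consists of its first $l-2$ rows. The Gaussian bound gives the second part of (3) for small $\theta$. For other $\theta$ it is trivial.

For (4), $\|\Pi_3D_Jv^*\|_n$ concentrates around $\sqrt\alpha\|QD_Jv^*\|_n$. Changing the signs of rows of the frame preserves its law and the groups. Hence $\mathbb E\langle b_j,D_Jv^*\rangle^2\le B^2$ for $j=1,2$, and these two components are negligible. ∎

### B. Elementary Operations

Let $\Sigma(R)$ be the set of states with $\|z\|_n,\|r_3\|_n\le R$ and $\|r_1\|_n,\|r_2\|_n\in[1/R,R]$. A state is *normalized* if $r_j=a^j$ for $j=1,2$. Write $\bar x=z+r_3$.

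A map on a subset of $\Sigma(R)$ has *cost at most $N$* if, for every $\zeta>0$, some list of at most $N$ moves approximates it w.h.p., uniformly on its domain, within $\zeta$ in $\|\cdot\|_n$. The multipliers and thresholds in the list must not depend on $n$.

Uniform limits preserve cost. Costs add under composition: first choose the list for the outer map, which has a Lipschitz constant independent of $n$, and then approximate the inner map finely enough. No cost below depends on $R$.

Put $s_\vartheta=\operatorname{sign}(a^2\cos\vartheta-a^1\sin\vartheta)$. A *pattern* is a linear combination of at most three of these vectors. By the law of large numbers,
$$
(\Pi_1+\Pi_2)s_\vartheta=\sqrt{2/\pi}\,(a^2\cos\vartheta-a^1\sin\vartheta)+o(1). \tag{5}
$$
Hence each pattern satisfies $p=Qp+\gamma_1(p)a^1+\gamma_2(p)a^2+o(1)$ in $\|\cdot\|_n$, with deterministic coefficients $\gamma_j(p)$.

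**Lemma 3.** The following maps have cost bounded by an absolute constant. The last two act on normalized states.

1. Normalization: $r_j\leftarrow a^j$ for $j=1,2$.
2. Translation by a pattern $p$: $\bar x\leftarrow\bar x+Qp$.
3. The map $T(p,\lambda)$: $\bar x\leftarrow\bar x-\lambda Q\operatorname{clip}((\bar x+p)/\lambda)$, provided that $0<2\lambda<\min_j|\gamma_j(p)|$.

*Proof.* Fix $t\ne0$ and $(c_1,c_2)\neq0$. For $j=1,2$, multiply $r_j$ by $-\operatorname{sign}(t)Mc_j$, or by $\sqrt M$ if $c_j=0$. Threshold at $|t|$, and undo the scaling.

Thin strips contain few of the points $(a_i^1,a_i^2)$. By this fact and Markov's inequality, the clipped vector equals $-\operatorname{sign}(t)\operatorname{sign}(c_1r_1+c_2r_2)$ outside a fraction of coordinates that vanishes as $M\to\infty$. The address registers change by $O(M^{-1/2})$. Thus
$$
\bar x\leftarrow\bar x+tQ\operatorname{sign}(c_1r_1+c_2r_2) \tag{6}
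$$
has cost at most two on $\Sigma(R)$. This proves item 2.

To normalize $r_1$, use (6) to add
$$
MQ\operatorname{sign}(a^1)=M\big(\operatorname{sign}(a^1)-\sqrt{2/\pi}\,a^1\big)+o(1).
$$
Clear $r_1$ and threshold at a small $\lambda$. The other components change by $O(\lambda)$. As $M\to\infty$, the new $r_1/\lambda$ tends to $-c_0a^1$, where
$$
c_0=\mathbb E\big[Z\operatorname{sign}(\operatorname{sign}Z-\sqrt{2/\pi}\,Z)\big]=\sqrt{2/\pi}\,(1-2e^{-\pi/4})\ne0 .
$$
Multiply $r_1$ by $-1/(\lambda c_0)$. It is now exactly a positive multiple of $a^1$, so (6) removes the added vector. Letting $M\to\infty$ and $\lambda\to0$ normalizes $r_1$. The same procedure normalizes $r_2$.

For item 3, translate by $p$ and multiply each address register by $\gamma_j(p)$. The state is now $\bar x+p+o(1)$. Threshold at $\lambda$ and undo the scaling. Each $r_j$ is then within $1/2$ of $a^j$, so it has kept its sign. Normalize, and translate by $-p$. ∎

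### C. Entrywise Maps

Let $\psi$ be odd, compactly supported, $\Lambda$-Lipschitz, and bounded by $B$. Fix $\kappa\in(0,1)$, and let $G$ be the power of two in $[1/(\kappa^2\alpha),2/(\kappa^2\alpha))$. In this subsection, $C$ depends only on $\psi$.

**Lemma 4.** For every $k$, $R$, and $\zeta>0$, there is a map, with cost bounded in terms of $\psi$ and $\kappa$ only, that acts as follows on normalized states in $\Sigma(R)$ with $r_3=0$. It preserves the registers and replaces $z$ by $z+\Pi_0v+e$, where $v$ is supported on $I_k$ and
$$
\|v\|_\infty\le B+1,\qquad \|v-D_k\psi(z)\|_n\le C\kappa/\sqrt G,\qquad \|e\|_n\le\zeta .
$$

*Proof.* Let $\varphi$ be either $\psi$ or $B\operatorname{clip}(\cdot/B)$. Take a grid $(c_j)$ of mesh $h$ covering an interval outside which $\varphi'$ vanishes, and put $t_j=(\varphi(c_j)-\varphi(c_{j-1}))/2$. For small $h$, telescoping and oddness give
$$
\Big|\sum_jt_j\chi_j-\varphi(t)\Big|\le\kappa \tag{7}
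$$
for all $t$ and all $\chi_j\in[-1,1]$ that equal $\operatorname{sign}(t-c_j)$ whenever $|t-c_j|>h$. Discard the terms with $t_j=0$. The number of terms depends only on $\psi$ and $\kappa$.

Put $s=s_0$ and
$$
\bar s=(I-D_k)s=s-\tfrac12(s_{\vartheta_{k-1}}-s_{\vartheta_k}),\qquad p_j=M\bar s-c_js .
$$
These are patterns. Since $G$ is even, (5) shows that $\gamma_1(\bar s)$ and $\gamma_2(\bar s)$ are nonzero. The same holds for $p_j$ when $M$ is large. The maps $T$ below are therefore available for small $\nu>0$.

*Reading.* Use the grid for $\psi$. For each $j$, multiply $r_3$ by $-\nu/t_j$, apply $T(p_j,\nu)$, translate by $\nu\bar s$, and undo the scaling. This changes $z$ by $O(\nu)$ and performs
$$
r_3\leftarrow r_3+t_j\Pi_3(\chi-\bar s),\qquad \chi=\operatorname{clip}\big((z+p_j)/\nu-r_3/t_j\big).
$$
Between these steps, $\|z\|_n$ and $\|r_3\|_n$ are bounded independently of $M$ and $\nu$. Let $M\to\infty$ and $\nu\to0$. By Markov's inequality, the following hold outside a vanishing fraction of coordinates, uniformly in the initial state:

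- If $i\notin I_k$, then $\chi_i=\bar s_i$.
- If $i\in I_k$ and $|s_iz_i-c_j|>h$, then $\chi_i=s_i\operatorname{sign}(s_iz_i-c_j)$, where $z$ is the initial value.

Now divide $r_3$ by $\alpha$. By (7) and oddness, up to an arbitrarily small error, $r_3=\alpha^{-1}\Pi_3q$, where $q$ is supported on $I_k$ and $|q_i-\psi(z_i)|\le\kappa$ there.

By (3), $\|\alpha^{-1}D_k\Pi_3D_k-D_k\|\le C\kappa$. Since $|I_k|\le2n/G$ w.h.p.,
$$
\|D_k(r_3-\psi(z))\|_n\le C\kappa/\sqrt G . \tag{8}
$$

*Writing.* Use the grid for $B\operatorname{clip}(\cdot/B)$, for which all $t_j>0$. For each $j$, multiply $r_3$ by $-1/\nu$, apply $T(-p_j/\nu,t_j)$, translate by $-t_j\bar s$, and undo the scaling. This changes $r_3$ by $O(\nu)$ and performs
$$
z\leftarrow z+t_j\Pi_0(\chi-\bar s),\qquad \chi=\operatorname{clip}\big((r_3+p_j-\nu z)/(\nu t_j)\big).
$$
By the same argument, the total increment is $\Pi_0v$ up to an arbitrarily small error. Here $v$ is supported on $I_k$, and $|v_i-B\operatorname{clip}(r_{3,i}/B)|\le\kappa$ there. Clipping is 1-Lipschitz and fixes the values of $\psi$, so (8) gives the claim. Finally, clear $r_3$. ∎

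The projection $\Pi_0$ lets each group disturb the later ones. We next show that the amplification of these disturbances does not grow with $G$.

**Lemma 5.** Let $\alpha$ be small in terms of $\psi$ and $\kappa$. For every $R$, there is a map of cost at most $C_{\psi,\kappa}/\alpha$ that sends each state in $\Sigma(R)$ to a normalized state with $r_3=0$ and
$$
\|z_{\rm new}-u-\psi(u)\|_n\le C(\|z-u\|_n+\kappa).
$$
This holds for every $u$ such that $v^*=\psi(u)$ satisfies (4).

*Proof.* Normalize, clear $r_3$, and apply Lemma 4 for $k=1,\dots,G$ with $\zeta=\kappa/G^2$. The increments have disjoint supports, so $\|z\|_n\le R+B+2$ between applications. Let $v$ be their sum, and put $L=\sum_{j<k}D_k\Pi D_j$. When group $k$ is processed, its entries are $D_k(z-Lv)$, apart from the errors $e$. Hence
$$
\|v-\psi(z-Lv)\|_n\le C\kappa,\qquad \|z_{\rm new}-z-\Pi_0v\|_n\le\kappa . \tag{9}
$$

We split $L$ dyadically, as in the Rademacher–Menshov argument. A block of level $h$ is one of the $2^h$ dyadic unions of $G/2^h$ consecutive groups. Then $L=\sum_{h=1}^{\log_2G}L_h$, where $L_h$ is the sum of $D_{J'}\Pi D_J$ over sibling blocks of level $h$ with $J$ preceding $J'$. By (3) and (4),
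$$
\|L_h\|\le C(\alpha+2^{-h}),\qquad \|L_hv^*\|_n^2\le C\,2^h(\alpha+2^{-h})\,\alpha .
$$
Use the second bound when $2^h\le1/\alpha$ and the first otherwise. For small $\alpha$, this gives $\|Lv^*\|_n\le C\sqrt\alpha\log G\le\kappa$.

Put $\Delta=v-v^*$. By (9), we have the entrywise inequality
$$
|\Delta|\le\Lambda|L\Delta|+f,\qquad\text{with }\|f\|_n\le C(\|z-u\|_n+\kappa).
$$
Choose $h_0$, depending only on $\Lambda$, such that $\Lambda\sum_{h>h_0}\|L_h\|\le1/2$ for small $\alpha$. The matrix $\sum_{h>h_0}L_h$ is block diagonal with respect to the blocks $J_1,\dots,J_{2^{h_0}}$ of level $h_0$. The rest of $L$ consists of the blocks of $\Pi$ below this diagonal. Therefore
$$
\|D_{J_i}\Delta\|_n\le2\Lambda\sum_{j<i}\|D_{J_j}\Delta\|_n+2\|f\|_n .
$$
Induction over these $2^{h_0}$ blocks yields $\|\Delta\|_n\le C\|f\|_n$. Finally, $\Pi_0v-v^*=\Pi_0\Delta-\Pi v^*$, so (4) and (9) complete the proof. ∎

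### D. Memory

Consider the following recursion, which is independent of the frame:
$$
u^0=0,\quad \hat g^k=A_2^{\mathrm T}(y_2-A_2u^k),\quad \tilde u^k=u^k+\eta\hat g^k,\quad u^{k+1}=\tilde u^k+\psi_k(\tilde u^k). \tag{10}
$$

**Lemma 6.** Fix a $K$-gradient method and $\varepsilon>0$. There are $\eta\in(0,1/28]$ and a finite family of odd, compactly supported Lipschitz functions with the following property. For small $\alpha$ and large $n$, a deterministic choice of $\psi_0,\dots,\psi_{K-1}$ from this family gives $\|u^K-v^K\|_n\le\varepsilon$ with probability at least $1-\varepsilon$. All vectors in (10) have $\|\cdot\|_n$ bounded w.h.p., uniformly in $\alpha$.

*Proof.* Fix a large integer $N$, and let $\Gamma=N^{-1}\mathbb Z\cap[-N,N]$. For $1\le j\le N$, let $U_j$ be the set of $t$ for which the fractional part of $N|t|$ lies in $((j-1)/N,j/N)$. These sets are disjoint. The set $[-N,N]\setminus U_j$ is a finite union of disjoint closed intervals, possibly degenerate, each containing exactly one point of $\Gamma$. Let $q_j$ map each interval to that point. Then $q_j$ is odd and $|q_j(t)-t|\le1/N$.

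Let all $|f_k|\le B-1$. Perturb $f_k$ by at most $1/N$ to obtain an odd injection $c_k:\Gamma^k\to[-B,B]$, and put $c_0=0$. Choose $\eta\le1/N$ so small that each map $(\gamma,t)\mapsto c_k(\gamma)+\eta t$ is injective on $\Gamma^k\times[-N,N]$. Define
$$
\varphi_{k,j}\big(c_k(\gamma)+\eta t\big)=c_{k+1}(\gamma,q_j(t)),\qquad t\in[-N,N]\setminus U_j .
$$
Put $\varphi_{k,j}(t)=t$ for $|t|\ge B+2$, and interpolate linearly elsewhere. The functions $\varphi_{k,j}-\mathrm{id}$ form the family.

Take $\psi_k=\varphi_{k,j_k}-\mathrm{id}$. Since $|\varphi_{k,j}(t)|\le\max(B+2,|t|)$, we have entrywise
$$
|u^k|\le B+2+\eta\sum_{j<k}|\hat g^j| . \tag{11}
$$
Thus all norms are at most $C$ w.h.p., where $C$ does not depend on $N$ or $\alpha$.

The vector $\hat g^k$ involves only the choices $j_0,\dots,j_{k-1}$. We can therefore choose each $j_k$ in turn so that the expected fraction of entries of $\hat g^k$ in $U_{j_k}$ is at most $1/N$.

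Call $i$ bad if, for some $k$, either $\hat g_i^k\in U_{j_k}$ or $|\hat g_i^k|>N$. With probability at least $1-K/\sqrt N-o(1)$, the bad fraction is at most $C/\sqrt N$. For all other $i$, induction gives
$$
u_i^k=c_k\big(q_{j_0}(\hat g_i^0),\dots,q_{j_{k-1}}(\hat g_i^{k-1})\big).
$$
Using (11) on the bad coordinates, and (2), we obtain
$$
\|u^k-v^k\|_n\le C\sum_{j<k}\|\hat g^j-g^j\|_n+CN^{-1/4},\qquad \|\hat g^j-g^j\|_n\le4\|u^j-v^j\|_n+C\sqrt\alpha .
$$
Hence $\|u^K-v^K\|_n\le C(N^{-1/4}+\sqrt\alpha)$. ∎

### E. Proof of Theorem 1

Apply Lemma 6 with $\varepsilon/3$. Next choose $\kappa$ small in terms of its finite family, and then $\alpha$ small. Every OGU has step size $\eta$ and threshold zero.

*The first OGU.* It produces $x=\eta A^{\mathrm T}y$. Since $x^\circ=\Pi x^\star+A_1^+w_1$, for $j=1,2$,
$$
\langle b_j,x-x^\circ\rangle=\langle b_j,\eta A^{\mathrm T}Ax^\star-x^\star\rangle+\big\langle\eta Ab_j-((A_1^+)^{\mathrm T}b_j,0),\,w\big\rangle .
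$$
Given $(A,x^\star)$, the last term is Gaussian, and w.h.p. its standard deviation lies in $[\sigma/4,3\sigma]$.

The first term is bounded in probability. Indeed, each of $\langle b_j,x^\star\rangle$, $\langle b_j,A_2^{\mathrm T}A_2x^\star\rangle$, and $\langle A_1^{\mathrm T}A_1b_j,x^\star\rangle$ pairs a rotation-invariant vector of bounded norm with an independent vector of norm $O(\sqrt n)$.

Multiply $r_1,r_2$ by $\sqrt n$. For a large constant $R$, the state now lies in $\Sigma(R)$ with probability at least $1-\varepsilon/3$. By (2), $\|z-\tilde u^0\|_n\le\kappa$.

*Induction.* Suppose that the state lies in some $\Sigma(R)$ and $\|z-\tilde u^k\|_n\le C_k\kappa$. The vector $\psi_k(\tilde u^k)$ is independent of the frame, so it satisfies (4). Lemma 5 gives a normalized state with $r_3=0$ and
$$
\|z-u^{k+1}\|_n\le\rho:=C_k'\kappa,\qquad C_k'\ge1 .
$$
If $k+1=K$, clear the registers and stop. Otherwise multiply $r_1,r_2$ by $\rho$, so that $\|x-u^{k+1}\|_n\le3\rho$.

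By (2), the next OGU adds $\eta(\hat g^{k+1}+e)$ with $\|e\|_n\le12\rho+C\sqrt\alpha\le13\rho$. Again by (2), each address register changes by at most $14\eta\rho\le\rho/2$. The new state therefore lies in some $\Sigma(R')$ and satisfies $\|z-\tilde u^{k+1}\|_n\le5\rho$.

*Conclusion.* The constants $C_k,C_k'$ do not depend on $\kappa$, $\alpha$, or $R$. For small $\kappa$, the output is therefore within $\varepsilon/3$ of $u^K$.

OGUs are Lipschitz on the event $\|A\|\le2$. Working from the last map to the first, we can replace the maps by lists of moves with total additional error at most $\varepsilon/3$. Each period has at most $C/\alpha$ moves. Pad the periods to equal length with identity moves and apply Lemma 1. ∎

### F. Proof of Theorem 2

*A Gaussian channel bound.* Let $Y=\sqrt\gamma x^\star+\mathcal N(0,I)$. For each $\epsilon>0$, there is $c>0$ such that every estimator based on $Y$ satisfies
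$$
\Pr\big(\|\hat x-x^\star\|_n^2\le\operatorname{mmse}(\gamma)-\epsilon\big)\le e^{-cn}. \tag{12}
$$
To see this, put
$$
m_\theta(Y_i)=\min_{t\in[-\infty,\infty]}\mathbb E\big[(1-e^{-\theta(x_i^\star-t)^2})/\theta\,\big|\,Y_i\big].
$$
By monotonicity and compactness, $m_\theta(Y_i)\uparrow\operatorname{Var}(x_i^\star\mid Y_i)$ as $\theta\downarrow0$. Choose $\theta$ with $\mathbb Em_\theta\ge\operatorname{mmse}(\gamma)-\epsilon/2$. Conditional independence gives $\mathbb Ee^{-\theta\|\hat x-x^\star\|_2^2}\le(1-\theta\mathbb Em_\theta)^n$, and Markov's inequality gives (12).

*The law of the answers.* Reveal $(A_1,y_1)$, and put $W=\sqrt nA_2$ and $\xi=x^\star/\sqrt n$. The evaluations amount to $W^{\mathrm T}y_2$ and $W^{\mathrm T}Wv_k$ for $1\le k<K$. We may assume that the $v_k$ are orthonormal, and that one further adaptive direction $v_K$ makes $\hat x\in\operatorname{span}(v_1,\dots,v_K)$.

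Let $N_k$ project onto the orthogonal complement of $v_1,\dots,v_k$. Put $\xi_k=N_k\xi$ and $\tau_k=\sigma^2+\|\xi_k\|_2^2$. The squared error per entry is at least $\tau_K-\sigma^2$.

Apply Gram–Schmidt to $y_2,Wv_1,Wv_2,\dots$, obtaining unit vectors $o_k$ and lengths $\chi_k$, indexed from zero. Put $h_k=N_kW^{\mathrm T}o_k$. Then $W^{\mathrm T}o_k=h_k+\chi_kv_k$, with $v_0=0$, so the pairs $(\chi_k,h_k)$ determine the answers.

Write $y_2=\tilde W(\xi,\sigma)$, where $\tilde W=[W,w_2/\sigma]$. For $k\ge1$, given $x^\star$ and the past, this matrix is known from the right on the span of $(\xi,\sigma),v_1,\dots,v_{k-1}$. It is known from the left on $o_0,\dots,o_{k-1}$. The remaining block is standard Gaussian.

The squared distance of $v_k$ from the first span is $\tau_k/\tau_{k-1}$. Also, $\langle o_k,\tilde W(\xi_k,\sigma)\rangle$ equals $-\langle v_k,\xi\rangle\chi_k$ for $k\ge1$, and $\chi_0$ for $k=0$. Consequently
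$$
\chi_0^2=\tau_0V_0,\qquad \chi_k^2=(\tau_k/\tau_{k-1})V_k,
$$
where $V_k$ is conditionally chi-square with $m-l-k$ degrees of freedom. Given also $\chi_k$,
$$
h_k\sim\mathcal N\big(a_kN_kx^\star,\;N_k-\xi_k\xi_k^{\mathrm T}/\tau_k\big),\qquad a_k^2=\Big(\frac1{\tau_k}-\frac1{\tau_{k-1}}\Big)\frac{V_k}n,
$$
where $1/\tau_{-1}=0$. Round $a_k$ toward zero to $\hat a_k\in n^{-1/2}\mathbb Z$. By telescoping, w.h.p.,
$$
\sum_{j\le k}\hat a_j^2\le\delta/\tau_k . \tag{13}
$$

*A reference law.* Let $\mathbb P$ be the true law of $(x^\star,A_1,y_1,(\chi_k,\hat a_k,h_k)_k)$. Define $\mathbb Q$ by keeping the law of $(x^\star,A_1)$ and drawing, independently:

- $y_1\sim\mathcal N(0,(E_0+\sigma^2)I)$;
- each $\log\chi_k^2$ with density $e^{-|t|}/2$;
- each $\hat a_k$ with probability proportional to $1/(1+n\hat a_k^2)$.

Then draw $h_k\sim\mathcal N(\hat a_kN_kx^\star,N_k)$ sequentially.

Apply the chain rule for relative entropy. The variable $y_1$ contributes $(l/2)\log(1+E_0/\sigma^2)$. Each $\chi_k$ contributes $O(\log n)$, because $\log\chi_k^2$ has conditional density $O(\sqrt n)$ and absolute mean $O(\log n)$. Each $\hat a_k$ contributes $O(\log n)$, because $\mathbb Ea_k^2\le\sigma^{-2}$. Each $h_k$ contributes at most $\frac12\mathbb E[\|\xi\|_2^2+\log(\tau_0/\sigma^2)]=O(1)$. Thus $D(\mathbb P\|\mathbb Q)\le C\alpha n$ for large $n$.

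*One step of the recursion.* Fix $\gamma,\epsilon>0$, and let $\mathcal B$ be the event
$$
\sum_{j\le k}\hat a_j^2\le\gamma,\qquad \|x^\star\|_n^2\le2E_0,\qquad \tau_{k+1}\le\sigma^2+\operatorname{mmse}(\gamma)-2\epsilon .
$$
Under $\mathbb Q$, condition on the $\hat a_j$, and suppose that the first inequality holds. The directions $v_1,\dots,v_{k+1}$ can then be simulated from $Y$ and independent randomness.

On $\mathcal B$, some point of a net of bounded cardinality in their span has error at most $\operatorname{mmse}(\gamma)-\epsilon$. By (12), $\mathbb Q(\mathcal B)\le Ce^{-cn}$. Therefore
$$
\mathbb P(\mathcal B)\le\frac{D(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(\mathcal B))}\le C_{\gamma,\epsilon}\,\alpha+o(1).
$$

Together with (13), this shows that $\tau_k\ge\delta/\gamma$ implies $\tau_{k+1}>\sigma^2+\operatorname{mmse}(\gamma)-2\epsilon$, except with probability $C_{\gamma,\epsilon}\alpha+o(1)$. Start from $\tau_0\to\sigma^2+E_0$ and apply this implication $K$ times. By continuity of $\operatorname{mmse}$, choosing $\epsilon$ and then $\alpha$ small proves the theorem. ∎

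### G. Proof of Theorem 3

Condition on $(S_0,A_1,y,x^\star)$. This fixes the thresholds and the row space $V$ of $SA$. Before thresholding, each SGU adds some vector of $V$.

Let $\operatorname{sg}(\theta)=1$ for $\theta\ge0$ and $-1$ otherwise. Then
$$
\mathcal S_\lambda(t)>\theta\iff t>\theta+\lambda\operatorname{sg}(\theta).
$$
Apply this equivalence backward from the output. It gives vectors $\theta^{P+1}=0$ and
$$
\theta^t\in\theta^{t+1}+\lambda_t\operatorname{sg}(\theta^{t+1})+V
$$
such that $x_i^{(P+1)}>0$ if and only if $\eta_1(A^{\mathrm T}y)_i>\theta_i^1$.

By the Sauer–Shelah bound, a translate of $V$ realizes at most $(en/l)^l$ sign vectors. Hence $\theta^1$ lies in one of at most $(en/l)^{lP}$ fixed translates of $V$, whatever the step sizes are.

By the law of $h_0$ above, we can write $A^{\mathrm T}y=g+\beta x^\star$ with $\|\beta x^\star\|_n\to0$. Here the $g_i$ are conditionally independent Gaussians with common variance $\|y_2\|_2^2/n$. W.h.p., this variance lies in a compact subset of $(0,\infty)$ that does not depend on $\alpha$.

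For fixed $\eta$ and $\theta$, define
$$
\ell_i=\sin^2(g_i)\,\mathbf 1\big\{\mathbf 1\{\eta g_i>\theta_i\}\ne\mathbf 1\{\sin g_i>0\}\big\}.
$$
Consider the two open intervals of length $2\pi$ adjacent to the mean of $g_i$. The indicator $\mathbf 1\{\eta g_i>\theta_i\}$ is constant on at least one of them, and the Gaussian density is bounded below on both. Thus $\mathbb E\ell_i\ge c_1>0$, uniformly in all parameters.

Let $\eta$ vary over $\mathbb R$ and $\theta$ over one translate of $V+\mathbb Rx^\star$. These indicators form a class of VC dimension at most $l+2$. The symmetrization argument of [19], which needs only independence, and Hoeffding's inequality give
$$
\Pr\Big(\inf_{\eta,\theta}\frac1n\sum_i\ell_i<\frac{c_1}2\Big)\le4\,(2en/l)^{l+2}e^{-c_2n}.
$$
The union bound over all the translates tends to zero when $P\alpha\log(1/\alpha)$ and $\alpha$ are sufficiently small.

For $\eta=\eta_1$ and $\theta=\theta^1-\eta_1\beta x^\star$, we have $(x_i^{(P+1)}-\sin g_i)^2\ge\ell_i$. Since $\|\sin g-\sin(A^{\mathrm T}y)\|_n\to0$, the theorem follows. ∎

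## References

[1] T. Tokumura, A. Nakai-Kasai, and T. Wadayama, "Computationally efficient sparse signal recovery via linear sketching and deep unfolding," arXiv:2604.20214, 2026.

[2] I. Daubechies, M. Defrise, and C. De Mol, "An iterative thresholding algorithm for linear inverse problems with a sparsity constraint," *Comm. Pure Appl. Math.*, 2004.

[3] K. Gregor and Y. LeCun, "Learning fast approximations of sparse coding," *ICML*, 2010.

[4] X. Chen, J. Liu, Z. Wang, and W. Yin, "Theoretical linear convergence of unfolded ISTA and its practical weights and thresholds," *NeurIPS*, 2018.

[5] P. Ablin, T. Moreau, M. Massias, and A. Gramfort, "Learning step sizes for unfolded sparse coding," *NeurIPS*, 2019.

[6] M. Borgerding, P. Schniter, and S. Rangan, "AMP-inspired deep networks for sparse linear inverse problems," *IEEE Trans. Signal Process.*, 2017.

[7] D. Ito, S. Takabe, and T. Wadayama, "Trainable ISTA for sparse signal recovery," *IEEE Trans. Signal Process.*, 2019.

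[8] M. Pilanci and M. J. Wainwright, "Iterative Hessian sketch: Fast and accurate solution approximation for constrained least-squares," *J. Mach. Learn. Res.*, 2016.

[9] D. L. Donoho, A. Maleki, and A. Montanari, "Message-passing algorithms for compressed sensing," *Proc. Natl. Acad. Sci.*, 2009.

[10] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, 2011.

[11] M. Celentano, A. Montanari, and Y. Wu, "The estimation error of general first order methods," *COLT*, 2020.

[12] A. Montanari and Y. Wu, "Statistically optimal first order algorithms: A proof via orthogonalization," arXiv:2201.05101, 2022.

[13] M. Celentano and A. Montanari, "Fundamental barriers to high-dimensional regression with convex penalties," *Ann. Statist.*, 2022.

[14] D. Young, "On Richardson's method for solving linear systems with positive definite matrices," *J. Math. and Phys.*, 1953.

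[15] H. T. Siegelmann and E. D. Sontag, "On the computational power of neural nets," *J. Comput. Syst. Sci.*, 1995.

[16] S. Park, C. Yun, J. Lee, and J. Shin, "Minimum width for universal approximation," *ICLR*, 2021.

[17] M. Simchowitz, A. El Alaoui, and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," *STOC*, 2018.

[18] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[19] V. N. Vapnik and A. Ya. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory Probab. Appl.*, 1971.
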